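# Sampling Invariance Singles Out Reward-Augmented Data for Direct Alignment of LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-augmented DPO (Zhang et al., 2025) turns each scored pair of responses into two goal-conditioned preference pairs. Its analysis assumes that the new labels follow a Bradley–Terry model. We ask which ways of manufacturing labels from noisy scores make this assumption true. When raters may differ, the answer is reward augmentation, with a possibly randomized goal, and its mirror image. No other informative rule works.

We then consider all regular direct alignment losses, on lists of any size and with no convexity requirement. If the optimum does not depend on how responses are sampled, the learned reward must be a ratio of two expectations of the score, or a multiple of the logarithm or arctangent of such a ratio. All three families are attained with pairs. If the optimum does depend on the sampling, then regrouping a suitable fixed set of responses can order two given responses either way, by any margin. This applies to DPO and IPO on ranked scores and to several score-aware variants. For soft-label losses, a reweighting repairs the defect.

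## 1 Introduction

Preference data for large language models (LLMs) is often built from scores. A judge rates two responses, the higher-rated one is declared the winner, and the policy is trained with Direct Preference Optimization (DPO; Rafailov et al., 2023). Zhang et al. (2025) keep the scores. They write each pair twice, once in each order, and condition each copy on the score of its winner. Their guarantee assumes a goal-conditioned Bradley–Terry (BT) model for these copies.

For human comparisons, the BT model is a hypothesis about people. Here the labels come from a rule that the designer controls. This suggests a question: **which relabeling rules produce BT data whatever the judge does?** The answer matters because, without the BT property, the DPO optimum depends on which responses happen to be compared, even with infinite data (Munos et al., 2024; Chen et al., 2026).

Describe a rule by the expected number $W(s,t)$ of times it declares a response with score $s$ the winner over one with score $t$. We prove that, for independent scores, an informative rule always gives BT data exactly when the matrix $W$ has rank one. If the two scores may come from the same randomly drawn rater, $W$ must depend on only one of its arguments. This is reward augmentation or its mirror image.

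One could also change the loss, or compare more than two responses at once. Our main theorem shows how little this adds. A sampling-invariant direct loss of any list size learns one of three kinds of statistic. These correspond to the hyperbolic, parabolic and elliptic one-parameter groups of Möbius transformations. Reward-augmented DPO is hyperbolic, and regression on score gaps is parabolic. We know of no existing alignment method of the elliptic kind. Earlier characterizations of sampling invariance fix the DPO loss and describe the admissible preferences. Ours leaves the judge arbitrary and ranges over the losses.

## 2 Background

Fix a prompt and a finite response set $\mathcal Y$. Policies are unrestricted, so we identify $\pi\propto\pi_{\rm ref}\,e^{f/\beta}$ with its implicit reward $f:\mathcal Y\to\mathbb R$, defined up to a constant. The goal-conditioned DPO loss is a sum over goals, and we treat one goal at a time. Write $\sigma$ for the logistic function and $\phi=-\log\sigma$.

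**Scored Feedback.** Scores lie in a finite set $\mathcal S$ of size $K\ge2$, and may be vectors of attributes. Let $\Delta$ be the set of full-support laws on $\mathcal S$. For $a\in\mathbb R^{\mathcal S}$, we write $a\cdot p=\mathbb E_{S\sim p}\,a(S)$.

A *judge* assigns a law $p_y\in\Delta$ to each response and scores the entries of a list independently. A *panel* is a finite mixture of judges: one rater $\omega$ is drawn for each list and scores it with laws $p_y^\omega$. Put $\bar p_y=\mathbb E_\omega\, p_y^\omega$.

**Direct Losses.** A *direct loss* of size $n\ge2$ is a function $\ell(f_1,\dots,f_n;s_1,\dots,s_n)$ that is unchanged by permuting the list or by adding a constant to every $f_i$. The latter property is what cancels the partition function. For $n=2$ we write $\ell(z;s,t)$ with $z=f_1-f_2$. Let $L(f;p_1,\dots,p_n)$ be the expected loss under independent scores $S_i\sim p_i$.

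**Assumption 2.1 (Regularity).** The loss is locally Lipschitz in $f$. For all $p_1,\dots,p_n\in\Delta$, the function $L$ has a minimizer that is unique up to a shift and depends continuously on the laws.

For a finite convex loss, existence and uniqueness imply the other two conditions.

**Relabeling Rules.** A *rule* is a nonzero matrix $W:\mathcal S^2\to[0,\infty)$. Given a pair $(y,y')$ with scores $(s,t)$, it emits $y\succ y'$ an expected $W(s,t)$ times and $y'\succ y$ an expected $W(t,s)$ times. DPO on its output has loss
$$\ell_W(z;s,t)=W(s,t)\,\phi(z)+W(t,s)\,\phi(-z).$$
This loss is regular. If $S,T$ are the random scores of $y,y'$, the optimal margin for that pair is
$$\log\frac{\mathbb E\,W(S,T)}{\mathbb E\,W(T,S)}.\tag{1}$$
The output is *BT data* if there is an $f$ such that (1) equals $f(y)-f(y')$ for every pair. Symmetric rules have zero margins, so we call the others *informative*.

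**Sampling Invariance.** A *design* is a distribution on $\mathcal Y^n$, and its *risk* is the expected loss of a list drawn from it. A design is *i.i.d.* if it has the form $\nu^{\otimes n}$. It is *connected* if appearing in a common list defines a connected graph on $\mathcal Y$.

A loss is *sampling-invariant* if, for every judge on every finite response set, a single $f$ minimizes the risk of all i.i.d. designs. We call $f$ a *common optimum*. By continuity, it makes no difference whether $\nu$ must have full support. The loss is *panel-invariant* if the same holds for every panel.

A loss *learns* $U:\Delta\to\mathbb R$ if $L(\cdot;p_1,\dots,p_n)$ is always minimized at $(U(p_1),\dots,U(p_n))$. For a regular loss, $f(y)=U(p_y)$ is then the unique optimum, up to a shift, for every connected design. In particular, such a loss is sampling-invariant.

## 3 Reward Augmentation Removes the Dependence on Pairing

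### 3.1 Limitations of Ranking by Noisy Scores

Suppose that $y_1,\dots,y_4$ receive score 10 with probabilities $0.9,\ 0.8,\ 0.5,\ 0.1$, and score 1 otherwise. Rank each pair by its scores and break ties at random. If two of these probabilities differ by $\delta$, the margin (1) is $\log\frac{1+\delta}{1-\delta}$. When the compared pairs form a path, the optimum matches every such margin, which gives Table 1.

| Compared pairs | DPO | Reward-augmented DPO, $g=10$ |
|---|---|---|
| $y_1y_2,\ y_2y_3,\ y_3y_4$ | $\log(11/9)>0$ | $\log(9/8)$ |
| $y_1y_3,\ y_3y_4,\ y_4y_2$ | $\log(49/51)<0$ | $\log(9/8)$ |

*Table 1: The optimal $f(y_1)-f(y_2)$. Changing only the pairing makes DPO prefer $y_2$, although $y_1$ stochastically dominates it.*

### 3.2 Goals Drawn from the Winner's Score Give Exact BT Data

Algorithm 1 of Zhang et al. (2025) draws a goal for each response and declares that response the winner under its own goal. Suppose the goal has law $\kappa(\cdot\mid s)$ given the score $s$, and tied pairs are kept. The rule at goal $g$ is then $W(s,t)=\kappa(g\mid s)$. By (1), every panel yields BT data, with
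$$f_g(y)=\log\mathbb E_{S\sim\bar p_y}\,\kappa(g\mid S).$$
Their implementation sets the goal equal to the score, so $f_g(y)=\log\bar p_y(g)$.

For a Gaussian judge with mean $r(y)$ and variance $\tau^2$, the same calculation with densities gives $-(g-r(y))^2/(2\tau^2)$ plus a constant. Up to scale, this is the goal-conditioned reward they postulate. The calculation is familiar from contrastive learning. Our contribution is the converse.

## 4 Main Results

Consider the following statistics, where $\lambda>0$ and $b\in\mathbb R^{\mathcal S}$ is nonnegative and nonzero:
$$U(p)=\frac1\lambda\log\frac{a\cdot p}{b\cdot p},\qquad U(p)=\frac{a\cdot p}{b\cdot p},\qquad U(p)=\frac1\lambda\arctan\frac{a\cdot p}{b\cdot p}.\tag{2}$$
In the first family $a$ is also nonnegative and nonzero. In the other two it is arbitrary.

**Theorem 4.1 (Three families).** *Let $\ell$ be a regular direct loss of any size $n\ge2$.*

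*(i) If $\ell$ is sampling-invariant, there is a statistic $U$ in (2) such that, for every judge, each common optimum is $f(y)=U(p_y)+\mathrm{const}$.*

*(ii) Suppose $\ell$ learns no statistic, as happens whenever it is not sampling-invariant. Let $p,q\in\Delta$ and $M>0$. Then there are a finite response set, a judge, responses $y,y'$ with laws $p,q$, and two connected designs such that the optimal $f(y)-f(y')$ exceeds $M$ under one design and is below $-M$ under the other.*

*Conversely, every statistic in (2) is learned by a regular loss of size two.*

**Theorem 4.2 (Heterogeneous raters).** *If a regular direct loss of any size is panel-invariant, its statistic is, up to an additive constant,*
$$U(p)=u\cdot p\qquad\text{or}\qquad U(p)=\lambda^{-1}\log(a\cdot p),$$
*where $u\in\mathbb R^{\mathcal S}$, $\lambda\ne0$, and $a$ is nonnegative and nonzero. For every panel, $U(\bar p_y)$ is a common optimum. Each such $U$ is learned by a regular panel-invariant loss of size two.*

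**Theorem 4.3 (Uniqueness of reward augmentation).** *Let $W$ be an informative rule.*

*(i) The following are equivalent: $W$ gives BT data for every judge; $\ell_W$ is sampling-invariant; $W(s,t)=a(s)b(t)$ for some $a,b\ge0$. In that case $\ell_W$ learns $\log(a\cdot p/b\cdot p)$.*

*(ii) The following are equivalent: $W$ gives BT data for every panel; $\ell_W$ is panel-invariant; $W(s,t)=a(s)$ or $W(s,t)=b(t)$.*

*(iii) If $W$ has rank at least two, the reversal in Theorem 4.1(ii) occurs. The laws of all responses other than $y,y'$ can be taken from any prescribed nonempty open subset of $\Delta$.*

After rescaling, any rule $a(s)$ has the form $\kappa(g\mid s)$, so it is reward augmentation. The rule $b(t)$ is its mirror image, with the goal drawn from the loser's score. Part (iii) shows that arbitrarily little judge noise suffices for a reversal, although many responses may be needed.

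The proofs are in Appendix A. First-order optimality gives a polynomial relation between any two laws whose statistics differ by $z$. These relations force $U$ to be a function of one ratio $a\cdot p/b\cdot p$. They also force each shift of $U$ to act on that ratio as a Möbius map. The resulting Riccati equation has three types of solution.

## 5 Related Work

**Sampling Dependence.** Munos et al. (2024, Theorem 2) and Chen et al. (2026, Proposition 28) show that BT fitting and DPO depend on the sampling distribution unless preferences are BT. Gölz et al. (2025) prove unbounded distortion for RLHF under correlated pair sampling. Theorem 4.1(ii) gives a related failure for every regular loss that is not invariant. Duchi et al. (2010) prove inconsistency of convex pairwise surrogates for a prescribed ranking objective. We prescribe no objective and determine which ones are attainable.

**BT Structure and Contrastive Learning.** The identity in Section 3.2 is an instance of ranking-based noise-contrastive estimation (Ma and Collins, 2018), which Eysenbach et al. (2022) use for goal-conditioned RL. The closest work to Theorem 4.3 is Pukdee et al. (2026). They show that independently generated winners and losers give BT data, which covers the sufficiency of rank one for i.i.d. pairs. Their converse constructs some independent distribution with the same comparison probabilities. Ours constrains the rule that produced the data.

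**Score-Aware Alignment.** Scores have been used as soft labels (Adler et al., 2024; Chen et al., 2024; Kim et al., 2024), offsets (Amini et al., 2024), and regression targets (Gao et al., 2024). Viano et al. (2026) prove rates for combining ratings with preferences that are assumed to be BT.

**Elicitation and Means.** The hyperplane argument in Lemma A.3 adapts ideas from property elicitation (Lambert et al., 2008; Steinwart et al., 2014). In that literature, more observations make more statistics elicitable (Casalaina-Martin et al., 2017). Here longer lists add none. Ratios of expectations are the weighted utilities of Chew (1983). Fishburn (1983) derives them from transitive skew-symmetric bilinear preferences, which parallels our Step 1 when $n=2$. Invariance under shifting or scaling the *outcomes* is classical for means of a prescribed form (Nagumo, 1930; Aczél and Daróczy, 1963), and the end of the proof of Theorem 4.2 is an argument of Nagumo's type. We assume neither a form for $U$ nor a group action on the scores.

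## 6 Applications

### 6.1 Common Score-Aware Losses Are Not Sampling-Invariant

Let $\mathcal S=\{1,\dots,10\}$, $\eta>0$ and $0<\epsilon<\frac12$.

| Method | Rule or loss | Learned statistic | Panel-invariant |
|---|---|---|---|
| DPO, ties dropped | $W=\mathbf 1_{s>t}$ | none | no |
| DPO, ties split | $W=\mathbf 1_{s>t}+\frac12\mathbf 1_{s=t}$ | none | no |
| Soft labels (RPO, MMPO, pairwise InfoNCA) | $W=\sigma(\eta(s-t))$ | none | no |
| IPO (Azar et al., 2024) | $(z-\eta\operatorname{sgn}(s-t))^2$ | none | no |
| Offset DPO | $\mathbf 1_{s\ne t}\,\phi(\operatorname{sgn}(s-t)z-\eta\lvert s-t\rvert)$ | none | no |
| Gap regression | $(z-\eta(s-t))^2$ | $\eta\,\mathbb E S$ | yes |
| Reward augmentation (RA) | $W=\mathbf 1_{s=g}$ | $\log p(g)$ | yes |
| RA, ties dropped | $W=\mathbf 1_{s=g}\mathbf 1_{t\ne g}$ | $\log\frac{p(g)}{1-p(g)}$ | no |
| RA+ (chosen goals only), $g>1$ | $W=\mathbf 1_{s=g}(\mathbf 1_{t<g}+\frac12\mathbf 1_{t=g})$ | $\log\frac{p(g)}{\Pr(S<g)+p(g)/2}$ | no |
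| RA with label smoothing | $W=(1-\epsilon)\mathbf 1_{s=g}+\epsilon\mathbf 1_{t=g}$ | none | no |

*Table 2: Every method marked "none" admits the reversal of Theorem 4.1(ii).*

The rows with a rule follow from Theorem 4.3. The four failing rules have $2\times2$ minors $1$, $\frac14$, $\frac14-\sigma(\eta)\sigma(-\eta)$ and $-\epsilon(1-\epsilon)$, all nonzero.

For IPO and offset DPO, we have $\partial_z\ell(0;s,t)=-\operatorname{sgn}(s-t)\,k_{|s-t|}$, with $k_j=2\eta$ and $k_j=\sigma(\eta j)$ respectively. On four consecutive scores this matrix has Pfaffian $k_1^2-k_2^2+k_1k_3$. In both cases $0<k_1\le k_2\le k_3$ and $k_2\le\frac32k_1$, so the Pfaffian is positive. The rank is therefore at least four, and Lemma A.4 excludes invariance.

### 6.2 Design Consequences

**Soft Labels Can Be Repaired.** Multiplying the soft-label loss by $e^{\eta s}+e^{\eta t}$ gives $W=e^{\eta s}$. The noiseless target margin $\eta(s-t)$ is unchanged, and the loss becomes panel-invariant with $U=\log\mathbb E e^{\eta S}$. These are the unnormalized weights that Lu et al. (2023) use for diffusion guidance.

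**Invariance Does Not Make the Top Goal a Good Target.** At $g=10$, reward augmentation ranks responses by their probability of a perfect score. It therefore favors an occasional 10 over a nearly certain 9, a known hazard of return conditioning (Paster et al., 2022). Assigning the top goal with probability $s/10$ keeps panel invariance and gives $U=\log\mathbb E S$ up to a constant.

**Some Pointwise Targets Are Out of Reach.** The $\tau$-expectile is the optimum of an asymmetric squared loss on single responses. For $\tau\in(0,1)\setminus\{\frac12\}$, no regular direct loss of any size learns a strictly monotone function of it.

Indeed, its level set at $c$ has normal $w_c(s)(s-c)$, where $w_c(s)=\lvert\tau-\mathbf 1_{s<c}\rvert$. The normals with $c\in(1,2)$ span the plane of products of $w_{3/2}$ with affine functions of $s$. For $c\in(2,3)$, the normal divided by $w_{3/2}$ equals $s-c$ at $s=1,3$ but not at $s=2$, so it lies outside this plane. The level-set normals of any nonconstant statistic in (2) lie in $\operatorname{span}(a,b)$.

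## 7 Conclusion

The BT property of reward-augmented data follows from its construction, and with heterogeneous raters it characterizes that construction up to a mirror image. Beyond DPO, sampling invariance permits exactly three families of learned rewards.

These results concern population optima of unrestricted policies. They do not address finite samples, parameter sharing across goals, or terms that are not shift-invariant, such as an SFT regularizer. Lists are drawn before they are scored. Selecting the best and worst of $n$ scored responses therefore defines a loss of size $n$, which falls under Theorems 4.1 and 4.2 when regular, but not under Theorem 4.3.

## Impact Statement

This work is theoretical. A sampling-invariant loss removes one source of arbitrariness from alignment, but it still reproduces any bias in the judge's scores.

## A Theory

### A.1 Concepts

Let $\ell$ be regular, and put $d=n-1$ and $\Omega=(0,\infty)^K$. Define
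$$L_1(z;p,q)=L(z,0,\dots,0;\ p,q,\dots,q).$$
This expression is linear in $p$ and a homogeneous polynomial of degree $d$ in $q$. It therefore extends to $p,q\in\Omega$, and rescaling $p$ or $q$ does not change its minimizers.

Permuting the last $n-1$ coordinates of a minimizer of $L(\cdot;p,q,\dots,q)$ gives a minimizer with the same first coordinate. By uniqueness, those $n-1$ coordinates are equal. Hence $L_1(\cdot;p,q)$ has a unique minimizer $m(p,q)$, which is continuous.

Fix $q_0\in\Delta$ and set
$$U(p)=m(p,q_0),\qquad I=U(\Omega),\qquad D=I-I,\qquad \Lambda_c=\{p\in\Omega:U(p)=c\}.$$
The set $I$ is an interval. By linearity of $L_1$ in $p$, each $\Lambda_c$ is a convex cone.

Call $z\in D$ *good* if there is a nonzero homogeneous polynomial map $\Psi_z:\mathbb R^K\to\mathbb R^K$ of degree $d$ such that
$$U(p)-U(q)=z\quad\Longrightarrow\quad p\cdot\Psi_z(q)=0.\tag{3}$$

### A.2 Proof of Theorem 4.1

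Suppose $\ell$ is sampling-invariant. By Lemma A.1, $m(p,q)=U(p)-U(q)$, and every common optimum is $U(p_y)$ plus a constant. A constant $U$ belongs to the second family, so assume that $U$ is nonconstant. Lemmas A.2 and A.3 then give the following facts.

- The interval $I$ is open, and every $z\in D$ is good.
- For each $c\in I$ there is a unit vector $v_c$ with
$$\operatorname{sgn}(U(p)-c)=\operatorname{sgn}(v_c\cdot p)\qquad\text{for all }p\in\Omega.\tag{4}$$
- The lines $\mathbb Rv_c$ are distinct and depend continuously on $c$.

Write $H_c=v_c^\perp$. Then $\Lambda_c=H_c\cap\Omega$ is a nonempty relatively open subset of $H_c$.

**Step 1: The normals lie in a plane.** For $q\in\Lambda_c$, (3) makes $\Psi_0(q)$ orthogonal to $\Lambda_c$, so $\Psi_0(q)\in\mathbb Rv_c$. This polynomial condition extends to all of $H_c$. Thus $\Psi_0=\psi_cv_c$ on $H_c$, where $\psi_c$ is a scalar homogeneous polynomial of degree $d$ on $H_c$.

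A nonzero polynomial of degree $d$ vanishes identically on at most $d$ hyperplanes. Since $\Psi_0\neq0$, we have $\psi_c\ne0$ for all but at most $d$ values of $c$. Fix such a $c$.

For $c'\ne c$, the values of $\Psi_0$ on $H_c\cap H_{c'}$ lie in $\mathbb Rv_c\cap\mathbb Rv_{c'}=\{0\}$. So $H_c\cap H_{c'}$ is one of the at most $d$ hyperplanes of $H_c$ on which $\psi_c$ vanishes. Its orthogonal complement, $\operatorname{span}(v_c,v_{c'})$, therefore takes finitely many values. By continuity it is constant on the interval $\{c'\in I:c'>c\}$.

We can choose $c$ below any three given points of $I$. Hence any three normals are linearly dependent, and all of them lie in one two-dimensional subspace $P$.

Let $b\in P$ be a limit point of $v_c$ as $c\downarrow\inf I$. By (4), $b\cdot p\ge0$ on $\Omega$. Since $b\neq0$, it follows that $b\ge0$ and $b\cdot p>0$ on $\Omega$. The remaining steps work for any $b\in P$ with this property.

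Complete $b$ to a basis $a,b$ of $P$. Each $v_c$ is orthogonal to some point of $\Omega$, so it is not a multiple of $b$. It is therefore proportional to $a-h(c)b$ for a unique number $h(c)$, and
$$\rho(p):=\frac{a\cdot p}{b\cdot p}=h(U(p)).\tag{5}$$
The function $h$ is continuous and injective, hence strictly monotone.

**Step 2: Shifts act by Möbius maps.** Fix $z\in D$ and let $J_z=I\cap(I-z)$, a nonempty open interval. For $q$ in the open set $\Omega_z=U^{-1}(J_z)$, (3) shows that $\Psi_z(q)$ is a multiple of $a-h(U(q)+z)b$.

Being polynomial, $\Psi_z$ then takes values in $P$ everywhere. Write $\Psi_z=Ba-Ab$, with $A,B$ homogeneous of degree $d$. Then
$$A(q)=h(U(q)+z)\,B(q)\qquad(q\in\Omega_z).$$
We have $B\ne0$, since otherwise $A=0$ and $\Psi_z=0$.

Choose linear coordinates $\xi_1,\dots,\xi_K$ with $\xi_1=a\cdot q$ and $\xi_2=b\cdot q$. By (5), the rational function $A/B$ depends only on $\xi_1/\xi_2$ on an open set. Its derivatives in $\xi_3,\dots,\xi_K$ therefore vanish identically. As it is homogeneous of degree zero, it equals $R_z(\xi_1/\xi_2)$ for a rational function $R_z$ of one variable. Since $\{B\ne0\}$ is dense, continuity gives
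$$h(c+z)=R_z(h(c))\qquad(c\in J_z).\tag{6}$$
In particular, $R_{-z}\circ R_z$ is the identity on an interval. Degrees of nonconstant rational maps multiply under composition, so $R_z$ has degree one.

**Step 3: A Riccati equation.** The monotone function $h$ is differentiable at some $c_0$. For any $c\in I$ and small $t$, (6) gives $h(c+t)=R_{c-c_0}(h(c_0+t))$. A Möbius map has nonzero derivative at each finite point with finite image. So $h$ is differentiable everywhere, and $h'$ vanishes everywhere or nowhere. Injectivity leaves only the second case.

Fix distinct $c_1,c_2,c_3\in I$, and put $x_i=h(c_i)$ and $\dot x_i=h'(c_i)$. Möbius maps preserve cross-ratios. For any other $c\in I$, the quantity
$$\frac{h(c+z)-h(c_1+z)}{h(c+z)-h(c_2+z)}\cdot\frac{h(c_3+z)-h(c_2+z)}{h(c_3+z)-h(c_1+z)}$$
is thus constant for small $z$. Its logarithmic derivative at $z=0$ gives
$$\frac{h'(c)-\dot x_1}{h(c)-x_1}-\frac{h'(c)-\dot x_2}{h(c)-x_2}=\gamma,$$
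where $\gamma$ is the value of the left side at $c_3$. Clearing denominators,
$$(x_1-x_2)\,h'=\dot x_1(h-x_2)-\dot x_2(h-x_1)+\gamma(h-x_1)(h-x_2).$$
This also holds at $c_1,c_2,c_3$, by substitution. Hence $h'=Q(h)$ for a polynomial $Q$ of degree at most two with no zero on $h(I)$. By (5),
$$U(p)=\int^{\rho(p)}\frac{dx}{Q(x)}+\mathrm{const}.$$

**Step 4: Integration.** If $l$ is an affine function that is positive on $h(I)$, then $l(\rho(p))\,(b\cdot p)$ is a nonzero linear form in $p$ with nonnegative coefficients. Allowing constant affine functions, there are three cases, each with some $k\neq0$.

1. $Q=k\,l_1l_2$, with $l_1,l_2$ linearly independent and positive on $h(I)$. The derivative of $\log(l_1/l_2)$ is a nonzero multiple of $1/Q$. This gives the first family.
2. $Q=k\,l_2^2$, with $l_2$ positive on $h(I)$. For any $l_1$ independent of $l_2$, the derivative of $l_1/l_2$ is a nonzero multiple of $1/Q$. This gives the second family.
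3. $Q=k((x-x_0)^2+\theta^2)$, with $\theta>0$. The integral is $(k\theta)^{-1}\arctan((\rho-x_0)/\theta)$. This gives the third family.

We can make $\lambda$ positive by exchanging $l_1$ and $l_2$ in the first case, and by negating the numerator in the third. This proves (i).

**Reversal.** A *move* from $q$ to $p$ is a list of laws $(p,q,p_3,\dots,p_n)$. Its *gain* is $f_1-f_2$ at the minimizer of $L$ for that list. Any two laws are joined by a move, and swapping the first two entries reverses the move and negates its gain.

Suppose every closed walk of moves has total gain zero. Then the gain of a walk from $q_0$ to $p$ depends only on $p$, and by permutation symmetry $\ell$ learns this function. Under the hypothesis of (ii), some closed walk therefore has gain $\Gamma>0$.

Take a move from $q$ to the start of this closed walk, go around it $k$ times, and take a move to $p$. The total gain is $\Gamma_0+k\Gamma$, with $\Gamma_0$ independent of $k$.

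Create a distinct response for each position on the walk and for each additional entry of each list, with the prescribed law. Call the first position $y'$ and the last $y$. Let the design be uniform on the resulting lists. Consecutive lists share one response, and other lists share none. Their individual minimizers can therefore be shifted to agree. Every minimizer of the risk must then minimize each list, so $f(y)-f(y')=\Gamma_0+k\Gamma$.

Going around the closed walk backwards uses the same multiset of laws. It can be realized on the same responses, with the same $y$ and $y'$, and gives $\Gamma_0-k\Gamma$. Taking $k$ large proves (ii).

**Attainment.** For the three families, use respectively
$$a(s)b(t)\,\phi(\lambda z)+a(t)b(s)\,\phi(-\lambda z),$$
$$\tfrac12 b(s)b(t)z^2-\big(a(s)b(t)-b(s)a(t)\big)z,$$
$$-\operatorname{Re}\Big(w(s)\overline{w(t)}\,e^{-i[\lambda z]}\Big),$$
where $w=b+ia$ and $[\,\cdot\,]$ clips to $[-\pi,\pi]$. The first two have strictly convex expectations that are stationary at $z=U(p)-U(q)$. The third has expectation
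$$-|w\cdot p|\,|w\cdot q|\cos\big([\lambda z]-\lambda U(p)+\lambda U(q)\big).$$
Since $\lambda|U(p)-U(q)|<\pi$, its unique minimizer is also $U(p)-U(q)$. All three are regular direct losses. ∎

### A.3 Proof of Theorem 4.2

A panel-invariant loss is sampling-invariant, so Appendix A.2 applies.

**A midpoint identity.** Given a panel, adjoin a response $y_0$ whose law is $q_0$ under every rater. Let $f$ be a common optimum for the enlarged panel. By Lemma A.1, $f(y)-f(y_0)$ minimizes
$$\mathbb E_\omega L_1(\cdot;p_y^\omega,q_0)=L_1(\cdot;\bar p_y,q_0).$$
It therefore equals $U(\bar p_y)$. Restricting to designs that avoid $y_0$ shows that $U(\bar p_y)$ is a common optimum for the original panel.

Now let $p,q,p',q'\in\Delta$ satisfy $U(p)-U(q)=U(p')-U(q')=z$. Take two equally likely raters, who assign the laws $(p,q)$ and $(p',q')$ to a pair $(y,y')$. The average of $L_1(\cdot;p,q)$ and $L_1(\cdot;p',q')$ has the unique minimizer $z$. Lemma A.1 gives
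$$U\Big(\frac{p+p'}2\Big)-U\Big(\frac{q+q'}2\Big)=z.\tag{7}$$

**The denominator can be taken constant.** Assume $U$ is nonconstant. Apply (7) with $p,q\in\Delta\cap\Lambda_c$ and $p'=q'\in\Delta\setminus\Lambda_c$. The value $\rho((p+p')/2)$ is the average of the distinct numbers $h(c)$ and $\rho(p')$, with weights proportional to $b\cdot p$ and $b\cdot p'$. The same holds with $q$ in place of $p$, so $b\cdot p=b\cdot q$.

Thus $b\cdot p$ equals a constant $k>0$ on $\Delta\cap\Lambda_c$. The vector $b-k\mathbf 1$ is orthogonal to $\Lambda_c$ and so lies in $\mathbb Rv_c\subset P$. Hence $\mathbf 1\in P$, and we may take $b=\mathbf 1$ in (5).

**The Riccati equation is linear.** Now $\rho(p)=a\cdot p$ on $\Delta$, and (7) says that $R_z$ preserves midpoints on $h(J_z)$. So $R_z$ is affine, and
$$\frac{h(c+z)-h(c_1+z)}{h(c_2+z)-h(c_1+z)}$$
is constant for small $z$. Differentiating gives
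$$h'=\dot x_1+\frac{\dot x_2-\dot x_1}{x_2-x_1}(h-x_1),$$
so $\deg Q\le1$. If $Q$ is constant, $U$ is affine on $\Delta$. If $Q(x)=\lambda(x-x_0)$, then $U(p)=\lambda^{-1}\log|(a-x_0\mathbf 1)\cdot p|$ plus a constant, and the linear form has a fixed sign on $\Delta$. These are the claimed forms.

**Attainment.** Use $(z-u(s)+u(t))^2$ and $a(s)\phi(\lambda z)+a(t)\phi(-\lambda z)$. Apart from terms free of $z$, each is a function of $(z,s)$ plus a function of $(z,t)$. Its optimal margin under a panel therefore depends only on the averaged laws, and equals $U(\bar p_y)-U(\bar p_{y'})$. ∎

### A.4 Proof of Theorem 4.3

If the data is BT, one $f$ is optimal on every pair, so it is a common optimum. By (1), the rules listed in (i) give BT data for every judge, and those listed in (ii) give BT data for every panel. It remains to prove necessity and (iii).

**Rank one.** For independent scores, $m(p,q)=\log(p^\top Wq/q^\top Wp)$. Let $O\subseteq\Delta$ be nonempty and open, and take $q_0\in O$. Suppose that
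$$m(p,q)=m(p,q_0)-m(q,q_0)\qquad(p,q\in O).\tag{8}$$
Put $a=Wq_0$ and $b=W^\top q_0$, which are nonnegative and nonzero. Then (8) reads
$$(p^\top Wq)(b\cdot p)(a\cdot q)=(q^\top Wp)(a\cdot p)(b\cdot q).$$
By homogeneity this holds on an open set, so it is a polynomial identity.

If $a$ and $b$ were proportional, it would give $W=W^\top$, which is excluded. So neither of the irreducible polynomials $a\cdot p$ and $b\cdot q$ divides $(b\cdot p)(a\cdot q)$. Both must divide $p^\top Wq$. Comparing degrees shows that $W$ is a positive multiple of $ab^\top$.

By Lemma A.1, sampling invariance implies (8), which proves (i). If $W$ has rank at least two, (8) fails in every $O$. This gives a closed walk of three moves inside $O$ with nonzero gain. The reversal construction of Appendix A.2 then proves (iii).

**Panels.** If $\ell_W$ is panel-invariant, then by (i) we have $W=ab^\top$ with $a,b$ linearly independent, and $U=\log(a\cdot p/b\cdot p)$ up to a constant. Suppose neither $a$ nor $b$ is a constant vector. Choose a segment $p_t$ in $\Delta$ along which $a\cdot p_t$, $b\cdot p_t$ and $U(p_t)$ all vary, as they do on a generic segment. Then
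$$\frac{d}{dt}U(p_t)=\frac{k}{(a\cdot p_t)(b\cdot p_t)}$$
for some $k\ne0$, so the reciprocal of this derivative has degree two in $t$. For both forms in Theorem 4.2 the reciprocal is affine. This contradiction proves (ii). ∎

### A.5 Technical Lemmas

**Lemma A.1 (Reduction to two laws).** *If $f$ is a common optimum for a panel and $y\ne y'$, then $f(y)-f(y')$ minimizes $\mathbb E_\omega L_1(\cdot;p_y^\omega,p_{y'}^\omega)$. If $\ell$ is sampling-invariant, then $m(p,q)=U(p)-U(q)$.*

*Proof.* Take $\nu=\epsilon\delta_y+(1-\epsilon)\delta_{y'}$. For each fixed margin $z$ between $y$ and $y'$, the risk is
$$C_\epsilon+n\epsilon\,\mathbb E_\omega L_1(z;p_y^\omega,p_{y'}^\omega)+O(\epsilon^2).$$
Here $C_\epsilon$ comes from lists containing only $y'$, and by shift invariance it does not depend on $z$. Compare $f(y)-f(y')$ with any other margin, divide by $\epsilon$, and let $\epsilon\downarrow0$. This proves the first claim. For the second, apply the first to a judge with three responses whose laws are $p,q,q_0$. ∎

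**Lemma A.2 (Polynomial relations).** *If $\ell$ is sampling-invariant and $U$ is nonconstant, the good points are dense in $D$.*

*Proof.* The finitely many locally Lipschitz functions $z\mapsto\ell(z,0,\dots,0;s_1,\dots,s_n)$ are simultaneously differentiable at almost every $z$. At such a point, write $\partial_zL_1(z;p,q)=p\cdot\Psi_z(q)$. Lemma A.1 and first-order optimality give (3).

Suppose $\Psi_z=0$ almost everywhere on a nondegenerate subinterval of $D$. By absolute continuity, every $L_1(\cdot;p,q)$ is constant there. Choosing $p,q$ with $m(p,q)$ in that subinterval contradicts uniqueness. ∎

**Lemma A.3 (Level sets).** *Under the hypotheses of Lemma A.2, the interval $I$ is open and (4) holds for every $c\in I$. The lines $\mathbb Rv_c$ are distinct and vary continuously. Every $z\in D$ is good.*

*Proof.* **Levels with empty interior.** Let $c\in\operatorname{int}I$, and fix $p^-$ with $U(p^-)<c$. Every segment from $p^-$ to the open set $\{U>c\}$ meets $\Lambda_c$. So $\Lambda_c\cup\{p^-\}$ spans $\mathbb R^K$.

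If the convex cone $\Lambda_c$ has empty interior, it therefore spans a hyperplane. The two open sides of this hyperplane in $\Omega$ are convex, and $U-c$ has no zero on either. Each of the open sets $\{U>c\}$ and $\{U<c\}$ meets a side, so the sides carry opposite signs. By continuity, $U=c$ on the part of the hyperplane in $\Omega$. This proves (4) for such $c$.

**No level has an interior point.** Suppose $\Lambda_c$ has one, for some $c\in I$. Choose a good $z$ with $c'=c+z\in\operatorname{int}I$. For each $p\in\Lambda_{c'}$, the polynomial $q\mapsto p\cdot\Psi_z(q)$ vanishes on $\Lambda_c$, and hence identically.

Since $\Psi_z\ne0$, the cone $\Lambda_{c'}$ does not span $\mathbb R^K$. Thus (4) holds at $c'$, and $\Psi_z=\psi\,v_{c'}$ for a nonzero polynomial $\psi$. The set
$$\{q\in\Omega:U(q)\ne c,\ U(q)+z\in\operatorname{int}I\}$$
is nonempty and open. Choose $q$ in it with $\psi(q)\ne0$, and choose $p$ with $U(p)=U(q)+z$. By (3), $v_{c'}\cdot p=0$. So $U(p)=c'$ and $U(q)=c$, a contradiction.

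**The interval $I$ is open.** Suppose $U(p_0)=c=\max I$. Take interior points $c_k\uparrow c$ with $v_{c_k}\to v$. By (4), $v\cdot p_0\ge0$, so $\{p\in\Omega:v\cdot p>0\}$ is nonempty and open. Each $p$ in this set has $U(p)>c_k$ for large $k$, and hence $U(p)=c$. This contradicts the previous paragraph. A minimum is excluded in the same way.

So (4) holds throughout $I$. The lines $\mathbb Rv_c$ are distinct because the level sets are nonempty and disjoint.

**Limits.** Let $p\in\Lambda_c$ and $c_k\to c$. By (4), $U(p+tv_c)-c$ has the sign of $t$ for small $t$. The intermediate value theorem gives $p_k\to p$ with $U(p_k)=c_k$ for large $k$. Hence every limit point of $v_{c_k}$ is orthogonal to $\Lambda_c$, which proves continuity of the lines.

Finally, let good points $z_k$ converge to $z\in D$. After normalizing and passing to a subsequence, $\Psi_{z_k}\to\Psi_z\ne0$ in the finite-dimensional space of homogeneous maps of degree $d$. If $U(p)-U(q)=z$, choose $p_k\to p$ with $U(p_k)=U(q)+z_k$ and pass to the limit in (3). So $z$ is good. ∎

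**Lemma A.4 (Rank test).** *If a regular sampling-invariant loss of size two is differentiable at $z=0$, the matrix $G(s,t)=\partial_z\ell(0;s,t)$ has rank at most two.*

*Proof.* By Lemma A.1, $p^\top Gq=0$ whenever $U(p)=U(q)$. If $U$ is constant, then $G=0$. Otherwise, by Lemma A.3, $G$ maps the hyperplane $v_c^\perp$ into the line $\mathbb Rv_c$. ∎
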